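# EIPM without Smoothness: Exact Minimax Rates along Random Projections of a Sensitive Attribute with Bounded Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Representation Learning (FRL) looks for features that reveal little about a sensitive attribute. For a scalar continuous attribute, Kong, Kim and Kim measure fairness by the Expectation of Integral Probability Metrics (EIPM). Their estimation rate, $n^{-2/5}$ up to logarithmic and entropy factors, requires two derivatives in the attribute, and they leave multivariate attributes open. We determine how far smoothness can be weakened in the multivariate case. Let the attribute have a bounded density on the unit ball of $\mathbb R^d$, $d\ge2$, and let the metric be the Maximum Mean Discrepancy of a bounded kernel. Without further assumptions, no uniformly consistent estimator exists for the EIPM of the whole attribute, or of any prescribed linear combination of its coordinates. For a uniformly random combination, however, the minimax expected error has exact order $(n\log n)^{-(d-1)/(2d)}$. The exponent increases with $d$ and equals $2/5$ at $d=5$. We also find the exact rate under Sobolev smoothness of any order, and give a kernel estimator that converges uniformly over encoder classes of finite entropy.

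## 1 Introduction

Group fairness asks that the output of a model not vary systematically with a sensitive attribute. FRL pursues this goal at the level of features, so that one encoder can serve many prediction heads.

For continuous attributes such as age or income, Kong, Kim and Kim [1] introduced EIPM, the average distance between the conditional and marginal distributions of the representation. Their convergence theorems need no smoothness in the input, but they need a joint density that is twice differentiable in the attribute. This excludes, for example, an input that records eligibility for a benefit starting at a fixed age. They also ask for a fairness measure for several attributes, noting that matching all conditional distributions may be too demanding.

The aim of this paper is to show that the second issue offers a way around the first. Given a vector $S$ of $d$ attributes, we audit the scalar scores $\theta^\top S$ by the original EIPM. An arbitrarily irregular dependence can hide in any one direction $\theta$, but it cannot hide in most directions at once. On average over $\theta$, projection supplies $(d-1)/2$ derivatives.

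The main technical question is whether this gain is all that can be had. A lower bound needs a single *bounded* regression function whose projections are hard instances in a positive fraction of all directions. We construct one as the sine of a sum of many thin random slabs. The slabs overlap heavily in the attribute space, yet their projections are almost disjoint.

Our contributions are as follows. All of them concern a bounded kernel and an attribute with bounded density on the unit ball.

- We define the sliced EIPM, the average of EIPM over directions, and state the fairness guarantees that it gives.
- We give a kernel estimator with error $n^{-(d-1)/(2d)}$ under no smoothness assumption. The complexity of the encoder class enters additively, through a term that cannot be improved in general.
- We prove that the exact minimax rate under Sobolev smoothness $\beta\ge0$ is $(n\log n)^{-(2\beta+d-1)/(4\beta+2d)}$.
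- For $\beta=0$ and errors measured in $L^q$ over directions, we show that the rate is $n^{-(d-1)/\max(2d,q)}$ up to logarithms.

## 2 Preliminary

### 2.1 Notation

Let $X$ be the input, $h$ an encoder, and $Z=h(X)\in\mathcal Z\subset\mathbb R^m$ the representation. The sensitive attribute $S$ takes values in the closed unit ball $\mathbb B\subset\mathbb R^d$, where $d\ge2$. We observe $n$ independent copies of $(X,S)$. The uniform probability measure on the unit sphere is $\sigma$, and $\hat u$ is the Fourier transform of a function $u$.

Let $\kappa$ be a measurable positive definite kernel on $\mathcal Z$ with $\kappa(z,z)\le1$. Its reproducing kernel Hilbert space $\mathbb H$ is assumed separable, and $\varphi(z)=\kappa(z,\cdot)$. We assume that there are points $z_+,z_-$ with $\Delta:=\|\varphi(z_+)-\varphi(z_-)\|>0$, and we write $\mu=\mathbb E\varphi(Z)$.

### 2.2 Fairness measures

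For an attribute $A$, the Generalized Demographic Parity [2] of a head $v$ and the EIPM [1] based on the Maximum Mean Discrepancy [3] are
$$
\Delta\mathtt{GDP}(v\circ h;A)=\mathbb E\big|\mathbb E[v(Z)\mid A]-\mathbb Ev(Z)\big|,\qquad
\mathrm{EIPM}(Z;A)=\mathbb E\big\|\mathbb E[\varphi(Z)\mid A]-\mu\big\|.
$$

### 2.3 Slicing and nonsmooth functionals

**Slicing.** Averaging a dependence measure over random projections is the idea behind sliced mutual information [4], [5], and slices have been used to learn fair representations [6]. The rates in [4], [5] are inherited from low-dimensional estimators under regularity assumptions. The smoothing property of the Radon transform is classical [7]. It has recently been used to estimate sliced Wasserstein distances between Sobolev densities [8]. EIPM behaves differently from a Wasserstein distance: in the attribute it is of total variation type, so a single slice cannot be estimated without regularity.

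**Nonsmooth functionals.** Estimating the $L^1$ norm of a signal was studied by Lepski, Nemirovski and Spokoiny [9], Cai and Low [10], and Han, Jiao and Mukherjee [11]. We take from these works the unbiased estimation of an approximation to the absolute value, and the use of priors with matching moments. The additional moment constraint in Lemma 8 follows the idea of [11]. Sums of random ridge functions go back to the turning bands method [12]. To our knowledge, the rates below and the construction that gives the lower bound are new.

## 3 EIPM along projections of the sensitive attribute

### 3.1 The sliced EIPM

Define
$$
T_\theta:=\mathrm{EIPM}(Z;\theta^\top S),\qquad \mathrm{SEIPM}(Z;S):=\int T_\theta\,d\sigma(\theta).
$$
By Jensen's inequality, $0\le T_\theta\le\mathrm{EIPM}(Z;S)\le2$. Our only standing assumption concerns the marginal law of $S$.

**Assumption 1.** $S$ has a Lebesgue density $p\le U_p$ on $\mathbb B$, where $U_p\ge1/|\mathbb B|$ is a given constant.

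**Theorem 1 (Fairness guarantees).** *Under Assumption 1, the following hold.*

1. *If $\kappa$ is characteristic, then $\mathrm{SEIPM}(Z;S)=0$ if and only if $Z$ and $S$ are independent.*
2. *For every $v\in\mathbb H$, $\ \int\Delta\mathtt{GDP}(v\circ h;\theta^\top S)\,d\sigma(\theta)\le\|v\|\,\mathrm{SEIPM}(Z;S)$.*
3. *There is $C=C(d,U_p)$ such that for every $\|v\|\le1$, every unit vector $\theta$ and every $t$,*
$$\big|\mathrm{Cov}\big(v(Z),\mathbb 1\{\theta^\top S\le t\}\big)\big|\le C\,\mathrm{SEIPM}(Z;S)^{1/d}.$$

The last statement covers every threshold group, including those defined by a single coordinate.

Let $\mathcal P_0$ be the set of all laws of $(Z,S)$ that satisfy Assumption 1. The next observation, proved by a standard argument, explains why we average over $\theta$.

**Proposition 2.** *Fix a unit vector $\theta_0$, and let $T$ be any one of $\mathrm{EIPM}(Z;S)$, $T_{\theta_0}$ and $\sup_\theta T_\theta$. For every $n$,*
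$$\inf_{\hat T}\sup_{\mathcal P_0}\mathbb E|\hat T-T|\ge\Delta/4 .$$

### 3.2 Estimation

To treat smooth and nonsmooth models together, define
$$F(s):=p(s)\,\mathbb E[\varphi(Z)-\mu\mid S=s],$$
with $F=0$ outside $\mathbb B$.

**Assumption 2 (imposed only when $\beta>0$).** For a given $B>0$, $\ \int_{\mathbb R^d}|\omega|^{2\beta}\|\hat F(\omega)\|^2d\omega\le B^2$.

For $\beta>0$, let $\mathcal P_\beta$ be the set of laws that satisfy both assumptions. The case $\beta=2$ is an analogue of Assumption 3 in [1], except that our condition applies across the boundary of $\mathbb B$ as well. Put
$$
\beta_*:=\beta+\frac{d-1}2,\qquad \rho:=\frac{\beta_*}{2\beta_*+1}=\frac{2\beta+d-1}{4\beta+2d}.
$$

Fix a bounded function $K$ supported in $[-1,1]$, with $\int K=1$ and $\int t^jK(t)dt=0$ for $1\le j\le\lceil\beta_*\rceil$. For a bandwidth $\gamma\le1$, let $K_\gamma=\gamma^{-1}K(\cdot/\gamma)$ and
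$$
a_i(\theta,t):=\frac1n\Big(K_\gamma(t-\theta^\top S_i)-\frac1n\sum_{j}K_\gamma(t-\theta^\top S_j)\Big).
$$
Our first estimator is
$$
\hat T^\gamma_\theta:=\int_{-2}^2\Big[\sum_{i,j}a_i(\theta,t)\,a_j(\theta,t)\,\kappa(Z_i,Z_j)\Big]^{1/2}dt .
$$
Like the estimator of [1], it smooths only in the attribute and needs no maximization over discriminators. Its average over $\theta$ estimates SEIPM.

## 4 Theoretical analysis

From now on, $c$ and $C$ denote positive constants that depend only on $d,\beta,B,U_p,\Delta$ and $K$.

### 4.1 Uniform convergence over encoders

**Theorem 3 (Convergence of the kernel estimator).** *Let $\beta\ge0$.*

1. *Suppose that $\varphi$ is $L$-Lipschitz and that the law of $(h(X),S)$ lies in $\mathcal P_\beta$ for every $h\in\mathcal H$. Let $\mathcal N$ be the size of a $1/(L\sqrt n)$-net of $\mathcal H$ in the supremum norm, with centers in $\mathcal H$. For $\gamma=n^{-1/(2\beta+d)}$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
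$$
\sup_{h\in\mathcal H}\int\big|\hat T^\gamma_\theta(h)-T_\theta(h)\big|\,d\sigma(\theta)\le\epsilon_n:=C\Big(n^{-\rho}+\sqrt{\frac{\log(2\mathcal N/\alpha)}n}\Big).
$$
2. *For every $\mathcal N\ge16$ there are an input space and $\mathcal N$ encoders with the following property. For any estimators of their SEIPM values, there is a law, in $\mathcal P_\beta$ for every encoder, under which the largest error is at least $c\min\{1,\sqrt{\log\mathcal N/n}\}$ with probability at least $1/2$.*

On the event in part 1, the encoders whose estimated SEIPM is at most $\delta$ include all those with $\mathrm{SEIPM}\le\delta-\epsilon_n$, and each of them has $\mathrm{SEIPM}\le\delta+\epsilon_n$. This is the counterpart of Theorem 5 in [1]. For $\beta=0$ it holds whatever the conditional law of $X$ given $S$ may be.

### 4.2 The exact minimax rate

The following theorem is our main result.

**Theorem 4 (Minimax rate).** *Let $d\ge2$ and $\beta\ge0$. For all sufficiently large $n$,*
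$$
c\,(n\log n)^{-\rho}\le\inf_{\hat T}\sup_{\mathcal P_\beta}\mathbb E\big|\hat T-\mathrm{SEIPM}(Z;S)\big|
\le\inf_{(\hat T_\theta)}\sup_{\mathcal P_\beta}\mathbb E\int|\hat T_\theta-T_\theta|\,d\sigma(\theta)\le C\,(n\log n)^{-\rho}.
$$
*The lower bound holds even if $S$ is known to be uniform on $\mathbb B$ and $Z$ takes only two values.*

Thus the rate $n^{-\rho}$ of Theorem 3 can be improved by the factor $(\log n)^{-\rho}$ and by no more. None of the constants depends on the dimension of the representation.

**Remark 1.** Without smoothness, $\rho$ equals $1/4$, $1/3$, $3/8$ and $2/5$ for $d=2,3,4,5$, and it tends to $1/2$ as $d\to\infty$. For $\beta=2$ we have $\rho=(d+3)/(2d+8)$. At $d=1$ this formula gives the exponent $2/5$ of [1], and it is larger for every $d\ge2$.

### 4.3 Between the average direction and the worst direction

Theorem 4 concerns a typical direction, whereas Proposition 2 rules out the worst one. The next result interpolates between them.

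**Theorem 5 (Higher moments over directions).** *Let $d\ge2$ and $1\le q<\infty$. For all sufficiently large $n$,*
$$
\frac{c\,n^{-\frac{d-1}{\max(2d,q)}}}{(\log n)^{3/2}}\le\inf_{(\hat T_\theta)}\sup_{\mathcal P_0}\Big(\mathbb E\int|\hat T_\theta-T_\theta|^q\,d\sigma(\theta)\Big)^{1/q}\le C\,n^{-\frac{d-1}{\max(2d,q)}} .
$$

Up to $q=2d$, a stronger loss leaves the exponent unchanged. Beyond that point, the risk is governed by a cap of directions of radius about $1/n$.

## 5 Discussion

The improvement with $d$ arises because a one-dimensional projection averages out more of the fine structure of the dependence. Our constants depend on $d$, and the results do not certify the EIPM of a prescribed score, which Proposition 2 shows to be impossible without further assumptions.

Several questions remain. The estimator that gains the logarithm uses U-statistics of high order, and we have not studied its computation. Our lower bound uses one-dimensional projections in an essential way, so the exact rate for projections onto larger subspaces is open. The logarithmic factor in Theorem 5 is also undetermined for $q>1$.

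## Appendix A: Proof for main theorems

### A.1 Additional notations and technical lemmas

For a bounded, compactly supported function $u$ with values in $\mathbb C$ or $\mathbb H$, let $R_\theta u(t)$ be its integral over the hyperplane $\{s:\theta^\top s=t\}$. Put $\|u\|_R:=\iint\|R_\theta u(t)\|\,dt\,d\sigma(\theta)$. We use the standard facts [7]
$$
\widehat{R_\theta u}(\tau)=\hat u(\tau\theta),\qquad R_\theta(u*u')=R_\theta u*R_\theta u',\qquad\|u\|_R\le\|u\|_{L^1}.\tag{A.1}
$$
The score $\theta^\top S$ has density $R_\theta p\le C$, and $\mathbb E[\varphi(Z)-\mu\mid\theta^\top S=t]=R_\theta F(t)/R_\theta p(t)$. Hence
$$
T_\theta=\int\|R_\theta F(t)\|\,dt,\qquad\mathrm{SEIPM}(Z;S)=\|F\|_R.\tag{A.2}
$$
For complex-valued $u$, Plancherel's theorem, polar coordinates and the Fourier transform of the Riesz kernel [13, Sections 5.9–5.10] give
$$
\iint|R_\theta u|^2dt\,d\sigma=C\int|\omega|^{1-d}|\hat u(\omega)|^2d\omega=C'\iint\frac{u(s)\overline{u(s')}}{|s-s'|}\,ds\,ds'.\tag{A.3}
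$$

For $f:\mathbb B\to[-1,1]$, let $P_f$ be the law under which $S$ is uniform on $\mathbb B$ and $\mathbb P(Z=z_\pm\mid S)=(1\pm f(S))/2$. Under $P_f$,
$$
T_\theta=\frac{\Delta}{2|\mathbb B|}\int\big|R_\theta\big((f-\mathbb Ef(S))\mathbb 1_{\mathbb B}\big)(t)\big|\,dt.\tag{A.4}
$$

Suppose that two priors induce laws of the sample at total variation distance $\mathrm{TV}$, and let $T\in[0,2]$ be the target. Clipping an estimator to $[0,2]$ does not increase its error. The triangle inequality then gives
$$
\mathbb E_0|\hat T-T|+\mathbb E_1|\hat T-T|\ge|\mathbb E_1T-\mathbb E_0T|-2\,\mathrm{TV}.\tag{A.5}
$$

**Lemma 6 (Smoothing by projection).** *Let $F_\gamma(\theta,t):=\mathbb E[(\varphi(Z)-\mu)K_\gamma(t-\theta^\top S)]$ and $B_\theta^2:=\int|\tau|^{2\beta_*}\|\hat F(\tau\theta)\|^2d\tau$. For every law in $\mathcal P_\beta$,*
$$
\int\|F_\gamma(\theta,t)-R_\theta F(t)\|\,dt\le CB_\theta\gamma^{\beta_*},\qquad\int B_\theta^2\,d\sigma(\theta)\le C .
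$$

*Proof.* We have $F_\gamma(\theta,\cdot)=K_\gamma*R_\theta F$, which vanishes outside $[-2,2]$. The moment conditions give $|1-\hat K(u)|\le C|u|^{\beta_*}$ for all $u$. The first bound follows from Cauchy–Schwarz, Plancherel and (A.1).

In polar coordinates, $\int B_\theta^2d\sigma=C\int|\omega|^{2\beta}\|\hat F(\omega)\|^2d\omega$. For $\beta>0$ this is bounded by Assumption 2. For $\beta=0$ it is bounded by Plancherel, since $\|F\|\le2U_p\mathbb 1_{\mathbb B}$. ∎

For $\Omega>0$ and $x\in\mathbb H$, define
$$
\Phi(x):=\frac2\pi\int_0^\Omega\frac{1-\cos(u\|x\|)}{u^2}\,du .
$$
The same expression with $\Omega=\infty$ equals $\|x\|$, so $0\le\|x\|-\Phi(x)\le4/(\pi\Omega)$. Also, $\Phi$ is an entire function of $\|x\|^2$. Write $\Phi^{(l)}$ for its $l$-th Fréchet derivative.

**Lemma 7 (Unbiased estimation).** *Let $Y$ be a bounded random element of $\mathbb H$ with mean $x$. Let $Y_1,Y_2,\dots$ be a sample of independent copies, whose size is an independent Poisson variable with mean $\bar n$. Then*
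$$
U:=\sum_{l\ge1}\bar n^{-l}\sum_{i_1<\dots<i_l}\Phi^{(l)}(0)[Y_{i_1},\dots,Y_{i_l}]
$$
*satisfies $\mathbb EU=\Phi(x)$ and $\mathrm{Var}\,U\le4\Omega^{-2}\exp(\Omega^2\,\mathbb E\|Y\|^2/\bar n)$.*

*Proof.* Bernstein's inequality [14] states that an entire function of exponential type at most $u$, bounded by $1$ on $\mathbb R$, has $l$-th derivative bounded by $u^l$ on $\mathbb R$. It applies to $r\mapsto\cos(u\|y+re\|)$ for every $y\in\mathbb H$ and every unit vector $e$. Banach's theorem [15] states that the norm of a symmetric multilinear form on a real Hilbert space is its supremum on the diagonal of the unit ball. Integrating over $u$ gives, for $l\ge2$,
$$\sup_y\|\Phi^{(l)}(y)\|\le2\Omega^{l-1}.$$
The same bound holds for $l=1$, because $\frac2\pi\big|\int_0^\Omega u^{-1}\sin(ur)\,du\big|\le2$.

It follows that $\Phi$ and its derivatives equal their Taylor series. Moreover $|U|\le2\Omega^{-1}\prod_i(1+\Omega\|Y_i\|/\bar n)$, so $U$ is square integrable. The expected number of $l$-subsets of the sample is $\bar n^l/l!$, and hence $\mathbb EU=\sum_l\Phi^{(l)}(0)[x,\dots,x]/l!=\Phi(x)$.

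Let $\nabla_y$ denote the change in a functional when the point $y$ is added to the sample. For a square integrable functional of a Poisson process with intensity $\Lambda$, the Fock space identity [16, Theorem 1.1] states that
$$\mathrm{Var}\,U=\sum_{j\ge1}\frac1{j!}\int(\mathbb E\nabla_{y_1}\cdots\nabla_{y_j}U)^2\,d\Lambda^{j}.$$
The computation used for $\mathbb EU$ gives $\mathbb E\nabla_{y_1}\cdots\nabla_{y_j}U=\bar n^{-j}\Phi^{(j)}(x)[y_1,\dots,y_j]$. Since $\Lambda$ is $\bar n$ times the law of $Y$, the $j$-th term is at most $4\Omega^{2j-2}(\mathbb E\|Y\|^2/\bar n)^j/j!$. ∎

**Lemma 8 (Two priors).** *For every integer $D\ge1$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$, with equal moments up to order $2D$, such that*
$$\int x^2d\nu_i\le D^{-2},\qquad\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge\frac1{80D}.$$

*Proof.* All integrals in $\vartheta$ are over $[-\pi/2,\pi/2]$. Let $\Psi$ be the probability density proportional to $(\sin D\vartheta/\sin\vartheta)^4$. Since $(\sin D\vartheta/\sin\vartheta)^2=\sum_{|l|<D}(D-|l|)e^{2il\vartheta}$, the normalizing constant is $\pi(2D^3+D)/3$, and
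$$\Psi(\vartheta)=\sum_{|l|\le2D-2}d_le^{2il\vartheta},\qquad d_l=d_{-l}\ge0,\qquad\sum_ld_l=\Psi(0)\ge D/\pi .$$
Let $\nu_0$ and $\nu_1$ be the laws of $\sin\vartheta$ under the densities $\Psi(\vartheta)(1+\cos6D\vartheta)$ and $\Psi(\vartheta)(1-\cos6D\vartheta)$, respectively.

We have $\Psi(\vartheta)\cos6D\vartheta=\sum_ld_l\cos(2(3D+l)\vartheta)$, where $D<3D+l<5D$. This function is orthogonal to $\sin^{2j}\vartheta$ for $0\le j\le D$. So both measures have mass one and their even moments agree up to order $2D$. Their odd moments vanish. Since $\int\sin^4(D\vartheta)/\sin^2\vartheta\,d\vartheta=\pi D/2$, the second moment is at most $3/(4D^2)$.

Finally, $\int|\sin\vartheta|\cos(2j\vartheta)\,d\vartheta=-2/(4j^2-1)$. The difference of the absolute moments is therefore
$$\sum_l\frac{4d_l}{4(3D+l)^2-1}\ge\frac{1}{25\pi D}\ge\frac1{80D}.\qquad∎$$

**Lemma 9 (Changing one coefficient).** *Let $f_\xi(s)$ be entire in $\xi\in\mathbb C$ for each $s\in\mathbb B$, and real with $|f_\xi|\le1/2$ for $\xi\in[-b,b]$. Suppose that $\mathbb E|f_\xi(S)-f_0(S)|^2\le D/n$ for uniform $S$ whenever $|\xi|=eb$. Then the mixtures $\int P_{f_{bx}}^{\otimes n}\,d\nu_i(x)$, $i=0,1$, are within $e^{-D}$ in total variation.*

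*Proof.* Code $z_\pm$ by $y=\pm1$, and let
$$\mathcal L_\xi:=\prod_{i=1}^n\frac{1+y_if_\xi(S_i)}{1+y_if_0(S_i)} .$$
In $L^2(P_{f_0}^{\otimes n})$, for $|\xi|=eb$,
$$\|\mathcal L_\xi\|_2^2=\Big(1+\mathbb E\frac{|f_\xi-f_0|^2}{1-f_0^2}\Big)^n\le e^{2D}.$$
By Cauchy's formula, the $l$-th Taylor coefficient of $\mathcal L_\xi$ has $L^2$ norm at most $e^D(eb)^{-l}$. The terms with $l\le2D$ cancel between the two mixtures. Their total variation distance is thus at most $e^D\sum_{l>2D}e^{-l}\le e^{-D}$. ∎

We now fix three smooth functions.

- $\chi:\mathbb R^d\to[0,1]$ is radial, supported in $\frac12\mathbb B$, and equal to $1$ on $\frac14\mathbb B$.
- $\eta:\mathbb R^d\to\mathbb R$ is radial and supported in $\mathbb B$, with $\int\eta=0$ and $\int|\eta|=1$.
- $w:\mathbb R\to[-1,1]$ is the $M$-th derivative of a nonzero smooth function supported in $(-1,1)$, where $M=2d+2$.

Let $\eta_k:=k^d\eta(k\,\cdot)$. The function $\bar\eta:=R_\theta\eta$ is nonzero and does not depend on $\theta$. By (A.1),
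$$\|\eta_k*u\|_R\le\|u\|_R.\tag{A.6}$$

**Lemma 10 (One random slab).** *Let $\theta_1\sim\sigma$ and let $t_1$ be independent and uniform on $[-2,2]$. Put $\psi(s):=w(k(\theta_1^\top s-t_1))$ and $V(\theta,t):=R_\theta(\eta_k*(\chi\psi))(t)$. For large $k$, $V$ vanishes for $|t|>1$, and*
$$
\sup_{\theta,t}\mathbb E|V(\theta,t)|^{1/2}\le Ck^{-d},\qquad ck^{-d}\le I_k:=\iint\mathbb E|V|\,dt\,d\sigma\le Ck^{-d}.
$$

*Proof.* The support statement holds because $\eta_k*(\chi\psi)$ is supported in $\mathbb B$. Write $\theta_1=a\theta+re$, where $e\perp\theta$ is a unit vector and $r=\sqrt{1-a^2}$. Then $\mathbb P(r\le x)\asymp x^{d-1}$ for $0<x\le1$. We have
$$
R_\theta(\chi\psi)(t)=\int\chi_t(y)\,w\big(k(at-t_1)+kry\big)\,dy,\tag{A.7}
$$
where $\chi_t(y)$ is the integral of $\chi$ over $\{s:\theta^\top s=t,\ e^\top s=y\}$, which is a point value if $d=2$. The function $\chi_t$ is supported in $[-1,1]$, and its derivatives up to order $M$ are uniformly bounded.

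Integrating by parts $M$ times bounds (A.7) by $C\min\{1,(kr)^{-M}\}$. The function $V(\theta,\cdot)$ is the convolution of (A.7) with $k\bar\eta(k\,\cdot)$. It obeys the same bound, and it vanishes unless $|at-t_1|\le r+2/k$. Splitting the range of $kr$ dyadically,
$$
\mathbb E|V|^{1/2}\le C\,\mathbb E\big[(r+k^{-1})\min\{1,(kr)^{-d-1}\}\big]\le Ck^{-d}\sum_{l\ge0}2^{l(d-1)}\,2^l\,2^{-l(d+1)}\le Ck^{-d}.
$$
Since $|V|\le C$, the upper bound on $I_k$ follows.

If $a>0$, then $1-a\le r$, and (A.7) gives, for $|t|\le1/8$,
$$V(\theta,t)=R_\theta\chi(t)\,(\bar\eta*w)(k(t-t_1))+O(kr+k^{-1}).$$
On this range $R_\theta\chi(t)\ge c$. The continuous function $\bar\eta*w$ is not identically zero, because its Fourier transform is a product of two nonzero entire functions. So $|V|\ge c$ whenever $a>0$, $kr$ is below a small constant, and $k(t-t_1)$ lies in a certain fixed interval. This event has probability at least $ck^{-d}$. ∎

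### A.2 Proof for Theorem 1

1) By (A.1) and (A.2), SEIPM vanishes if and only if $F=0$ almost everywhere. For a characteristic kernel, this means that the conditional law of $Z$ given $S$ almost surely equals its marginal law.

2) Apply Cauchy–Schwarz to $\mathbb E[v(Z)\mid\theta^\top S]-\mathbb Ev(Z)=\langle v,\mathbb E[\varphi(Z)\mid\theta^\top S]-\mu\rangle$ and integrate.

3) Fix $v$ and $t$, and let $x(\theta)\le1$ be the absolute covariance. Then $x(\theta)\le T_\theta$. The indicators for $\theta$ and $\theta'$ differ only when $|\theta^\top S-t|\le|\theta-\theta'|$, so $x$ is $C$-Lipschitz. Hence $T_{\theta'}\ge x(\theta)/2$ on a cap of measure at least $c\,x(\theta)^{d-1}$. This gives $\mathrm{SEIPM}\ge c\,x(\theta)^d$. ∎

### A.3 Proof for Proposition 2

Divide the range of $\theta_0^\top S$, for uniform $S$, into $N$ pairs of intervals, all of equal probability. Give the two intervals of each pair opposite signs, at random and independently across pairs. Let $f(s)$ be the sign at $\theta_0^\top s$. All three targets equal $\Delta/2$ under $P_f$, and they equal $0$ under $P_0$, the law with $f\equiv0$.

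If no two observations fall in the same pair, the labels are independent fair signs under both hypotheses. So $\mathrm{TV}\le n^2/N$. Apply (A.5) and let $N\to\infty$. ∎

### A.4 Proof for Theorem 3

1) Fix $h$. Write $K_i=K_\gamma(t-\theta^\top S_i)$ and $\bar\varphi=n^{-1}\sum_i\varphi(Z_i)$. The integrand of $\hat T_\theta^\gamma$ equals $\|n^{-1}\sum_i(\varphi(Z_i)-\bar\varphi)K_i\|$. By (A.2) and Lemma 6,
$$
|\hat T_\theta^\gamma-T_\theta|\le CB_\theta\gamma^{\beta_*}+N_\theta,\tag{A.8}
$$
where
$$
N_\theta:=\int\Big\|\frac1n\sum_i(\varphi(Z_i)-\mu)K_i-F_\gamma(\theta,t)\Big\|dt+\|K\|_{L^1}\|\bar\varphi-\mu\|.
$$
Since $\mathbb EK_i^2\le C/\gamma$, we have $\mathbb EN_\theta\le C(n\gamma)^{-1/2}$. Changing one observation changes $N_\theta$, and also $\int N_\theta\,d\sigma$, by at most $6\|K\|_{L^1}/n$. McDiarmid's inequality and a union bound prove the claim on the net.

Replacing $h$ by its center moves each $\varphi(h(x))$ by at most $n^{-1/2}$. This changes $T_\theta$ by at most $2n^{-1/2}$ and $\hat T_\theta^\gamma$ by at most $2\|K\|_{L^1}n^{-1/2}$.

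2) Let $X\in\{-1,1\}^{\mathcal N}$, and let $h_l(x)$ be $z_+$ or $z_-$ according to the sign of $x_l$. Let $f_*$ be a positive multiple of $\eta$, small enough that $|f_*|\le1/2$ and $P_{f_*}\in\mathcal P_\beta$. Put $u^2=\min\{1,\log\mathcal N/(4n)\}$.

Under the $l$-th hypothesis, $S$ is uniform and the coordinates of $X$ are conditionally independent. The $l$-th has conditional mean $uf_*(S)$, and the others have conditional mean zero. Then $h_l$ has SEIPM $cu$, and every other encoder has SEIPM zero. Estimators with errors below $cu/2$ therefore identify $l$.

Each law of the sample has Kullback–Leibler divergence at most $nu^2$ from the law with $u=0$. By Fano's inequality, identification fails under some hypothesis with probability at least $1-(nu^2+\log2)/\log\mathcal N\ge1/2$. ∎

### A.5 Proof for Theorem 4

The middle inequality follows by taking $\hat T=\int\hat T_\theta\,d\sigma$.

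#### A.5.1 Upper bound

Let $\gamma=(n\log n)^{-1/(2\beta+d)}$, and let $\hat\mu$ be the average of $\varphi(Z_i)$ over the first $\lfloor n/2\rfloor$ observations. From the remaining observations, take a number that is Poisson with mean $\bar n=n/4$. If too few remain, output zero. This has probability at most $e^{-cn}$, and our estimates will lie in $[0,2]$. At a cost of $2e^{-cn}$, we may therefore argue as if the Poisson sample were always available.

Condition on $\hat\mu$, and let $U(\theta,t)$ be the statistic of Lemma 7 for
$$Y=(\varphi(Z)-\hat\mu)K_\gamma(t-\theta^\top S).$$
There is a constant $C_1$ with $\mathbb E\|Y\|^2/\bar n\le C_1/(n\gamma)$. Choose $\Omega^2=n\gamma\log(1/\gamma)/C_1$, so that $\mathrm{Var}\,U(\theta,t)\le4/(\Omega^2\gamma)$. Define $\hat T_\theta$ as $\int_{-2}^2U(\theta,t)\,dt$, clipped to $[0,2]$.

**Bound for the variance.** The statistic $U(\theta,t)$ depends only on observations with $|\theta^\top S_i-t|\le\gamma$. By the Poisson property, $U(\theta,t)$ and $U(\theta,t')$ are independent when $|t-t'|>2\gamma$. Hence
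$$\mathrm{Var}\int_{-2}^2U(\theta,t)\,dt\le16\gamma\cdot\frac4{\Omega^2\gamma}=\frac{64}{\Omega^2}.$$

**Bound for the bias.** We have $\mathbb EU=\Phi(\mathbb EY)$ and $\int\|\mathbb EY-F_\gamma(\theta,t)\|dt\le\|K\|_{L^1}\|\hat\mu-\mu\|$. By Lemma 6,
$$\Big|\int_{-2}^2\mathbb EU(\theta,t)\,dt-T_\theta\Big|\le C\big(\Omega^{-1}+\|\hat\mu-\mu\|+B_\theta\gamma^{\beta_*}\big).$$

Averaging over $\hat\mu$ and $\theta$, the risk is at most $C(\Omega^{-1}+n^{-1/2}+\gamma^{\beta_*})\le C(n\log n)^{-\rho}$. Averaging the estimator over the Poisson count removes the randomization without increasing the risk.

#### A.5.2 Lower bound

**Construction.** Let $c_0\le1/2$ and $\lambda\le1$ be small positive constants, chosen in this order. Until $\lambda$ is fixed, the constants $c,C$ do not depend on it. Set
$$
D=\lceil3\log n\rceil,\quad k=(\lambda nD)^{1/(2\beta+d)},\quad J=\lfloor\lambda k^d\rfloor,\quad\varepsilon=\sqrt\lambda\,k^{-(d-1)/2},\quad b=D\varepsilon .
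$$
Because $d\ge2$, $\varepsilon$ decays polynomially in $n$. So $b\to0$ and $b^2=o(\varepsilon)$.

Let $\psi_1,\dots,\psi_J$ be independent slabs as in Lemma 10, with corresponding transforms $V_1,\dots,V_J$. Under prior $i\in\{0,1\}$, let $\xi_1/b,\dots,\xi_J/b$ be independent draws from $\nu_i$, independent of the slabs. By Lemma 8,
$$
|\xi_j|\le b,\qquad\mathbb E_i\xi_j^2\le\varepsilon^2,\qquad\mathbb E_1|\xi_j|-\mathbb E_0|\xi_j|\ge\varepsilon/80.\tag{A.9}
$$
Define
$$
g_j:=\xi_j\psi_j,\qquad G:=\sum_{j=1}^Jg_j,\qquad f:=c_0k^{-\beta}\,\eta_k*(\chi\sin G).
$$

For large $n$, every realization of $f$ is supported in $\mathbb B$ and satisfies $|f|\le1/2$ and $\int f=0$. Moreover,
$$\int|\omega|^{2\beta}|\hat f(\omega)|^2d\omega\le Cc_0^2\,\sup_\omega\big(|\omega|^{2\beta}|\hat\eta(\omega)|^2\big)\,\|\chi\|_{L^2}^2 .$$
So $P_f\in\mathcal P_\beta$ when $c_0$ is small. By (A.4), its SEIPM is $\frac{\Delta}{2|\mathbb B|}\|f\|_R$.

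**Step 1: the priors are indistinguishable.** Fix all slabs and all coefficients but one, and regard $f=f_\xi$ as a function of the remaining coefficient. For real $x$ and complex $|z|\le1$ we have $|\sin(x+z)-\sin x|\le2|z|$. Thus, for $|\xi|=eb\le1$, the difference $f_\xi-f_0$ is bounded by $2ec_0k^{-\beta}b$ and is supported in a slab of width $4/k$. Therefore
$$\mathbb E|f_\xi(S)-f_0(S)|^2\le Cc_0^2k^{-2\beta-1}b^2=Cc_0^2D/n\le D/n$$
when $c_0$ is small. We change the laws of the coefficients from one prior to the other, one at a time. Lemma 9 and the convexity of total variation give
$$\mathrm{TV}\le Je^{-D}\le nD\cdot n^{-3}\le1/n.\tag{A.10}$$

**Step 2: the linear part separates the priors.** For real numbers $x_1,\dots,x_J$, comparison with the largest $|x_j|$ shows that
$$0\le\sum_j|x_j|-\Big|\sum_jx_j\Big|\le\sum_{j\ne l}|x_jx_l|^{1/2}.$$
Apply this to $x_j=\xi_jV_j(\theta,t)$. By independence and Lemma 10, the right side has expectation at most $J^2\varepsilon(Ck^{-d})^2\le C\lambda^2\varepsilon$. Integrating over $\theta$ and $|t|\le1$,
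$$
\mathbb E_i\|\eta_k*(\chi G)\|_R=JI_k\,\mathbb E_i|\xi_1|+O(\lambda^2\varepsilon),\qquad c\lambda\le JI_k\le C\lambda.\tag{A.11}
$$

**Step 3: the covariance of $G$.** Let $W(u):=\int w(x)w(x+u)dx$ and $\Gamma(r):=\int W(r\theta^{(1)})\,d\sigma(\theta)$, where $\theta^{(1)}$ is the first coordinate of $\theta$. For $s,s'\in\mathbb B$, integration over the position of the slab gives
$$
J\,\mathbb E_i[g_1(s)g_1(s')]=\frac{J\,\mathbb E_i\xi_1^2}{4k}\,\Gamma(k|s-s'|),\qquad\frac{J\,\mathbb E_i\xi_1^2}{4k}\le\frac{\lambda^2}4.\tag{A.12}
$$
In particular $J\,\mathbb E_ig_1(s)^2\le\lambda^2$, since $\Gamma(0)\le2$.

The function $W$ is the $M$-th derivative of a smooth function supported in $[-2,2]$, and the density of $\theta^{(1)}$ is smooth on $[-1/2,1/2]$. Integrating by parts for $r\ge4$ gives $|\Gamma(r)|\le C\min\{1,r^{-M}\}$. Since $d\ge2$,
$$
\int_{\mathbb R^d}\frac{\Gamma(k|x|)^2}{|x|}\,dx\le Ck^{1-d}.\tag{A.13}
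$$

**Step 4: the nonlinear part is small after projection.** Fix one of the priors. The law of $g_1(s)$ is symmetric and is the same for all $s\in\mathbb B$. So $\bar c:=\mathbb Ee^{\mathrm ig_1(s)}$ is real and independent of $s$, and $1-\lambda^2\le\bar c^{\,J-1}\le1$.

Put $\zeta_j:=e^{\mathrm ig_j}-\bar c$. Expanding $e^{\mathrm iG}=\prod_j(\bar c+\zeta_j)$ and taking imaginary parts,
$$
\sin G=\bar c^{\,J-1}G+\bar c^{\,J-1}H+\operatorname{Im}Q,\tag{A.14}
$$
where
$$
H:=\sum_j(\sin g_j-g_j),\qquad Q:=\sum_{\mathcal I\subset\{1,\dots,J\},\ |\mathcal I|\ge2}\bar c^{\,J-|\mathcal I|}\prod_{j\in\mathcal I}\zeta_j .
$$

The terms of $H(s)$ are independent, centered, and bounded by $b^2|g_j(s)|$. Hence $\mathbb EH(s)^2\le b^4$, and (A.1) gives
$$\mathbb E\|\chi H\|_R\le Cb^2.\tag{A.15}$$

To bound $Q$, write $g=g_1(s)$ and $g'=g_1(s')$, and let
$$\varrho:=\mathbb E\big[\zeta_1(s)\overline{\zeta_1(s')}\big]=\mathbb E[\sin g\sin g']+\mathrm{Cov}(\cos g,\cos g').$$
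We have $|\varrho|\le1-\bar c^{\,2}\le\mathbb Eg^2$, so $J|\varrho|\le1$. Also $|\sin g\sin g'-gg'|\le b^2|gg'|/3$ and $\mathrm{Var}(\cos g)\le b^2\,\mathbb Eg^2/4$. By (A.12),
$$J|\varrho|\le\lambda^2|\Gamma(k|s-s'|)|+b^2 .$$
Products indexed by different sets $\mathcal I$ are uncorrelated. Therefore
$$
\big|\mathbb E[Q(s)\overline{Q(s')}]\big|=\Big|\sum_{l\ge2}\binom Jl\bar c^{\,2(J-l)}\varrho^l\Big|\le e^{J|\varrho|}-1-J|\varrho|\le(J|\varrho|)^2 .
$$
Cauchy–Schwarz, (A.3) and (A.13) now yield
$$
\mathbb E\|\chi Q\|_R\le C\big(\lambda^4k^{1-d}+b^4\big)^{1/2}\le C\big(\lambda^{3/2}\varepsilon+b^2\big).\tag{A.16}
$$

**Conclusion.** Combining (A.6), (A.11) and (A.14)–(A.16),
$$
\mathbb E_i\|f\|_R=c_0k^{-\beta}\Big(JI_k\,\mathbb E_i|\xi_1|+O\big(\lambda^{3/2}\varepsilon+b^2\big)\Big).
$$
By (A.9), the two means differ by at least $c_0k^{-\beta}(c\lambda\varepsilon-C\lambda^{3/2}\varepsilon-Cb^2)$. Fix $\lambda$ small and recall that $b^2=o(\varepsilon)$. For large $n$, the mean values of SEIPM then differ by at least $ck^{-\beta_*}\ge c(n\log n)^{-\rho}$. The assertion follows from (A.5) and (A.10). ∎

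### A.6 Proof for Theorem 5

**Upper bound.** We choose a bandwidth for each direction by Lepski's method [17]. Fix $\theta$, and consider the dyadic bandwidths $\gamma\in[1/n,n^{-1/d}]$. For these, $\sqrt{\log n/n}\le C(n\gamma)^{-1/2}$. By (A.8) and McDiarmid's inequality, with probability at least $1-n^{-d}$, all of them satisfy
$$|\hat T_\theta^\gamma-T_\theta|\le C_2\big(B_\theta\gamma^{(d-1)/2}+(n\gamma)^{-1/2}\big).$$
On this event, the interval $\hat T_\theta^\gamma\pm2C_2(n\gamma)^{-1/2}$ contains $T_\theta$ whenever $\gamma\le\gamma_\theta:=(n(1+B_\theta^2))^{-1/d}$.

Intersect these intervals in order of increasing $\gamma$. Let $\hat T_\theta$ be the midpoint of the last nonempty intersection, clipped to $[0,2]$. If $\gamma_\theta\ge2/n$, the grid contains a bandwidth in $[\gamma_\theta/2,\gamma_\theta]$. On the same event,
$$|\hat T_\theta-T_\theta|\le C(n\gamma_\theta)^{-1/2}=C\big((1+B_\theta^2)\,n^{1-d}\big)^{1/(2d)}.$$
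If $\gamma_\theta<2/n$, this bound is trivial.

By Lemma 6, $\mathbb E\int|\hat T_\theta-T_\theta|^{2d}d\sigma\le Cn^{1-d}$. The case $q<2d$ follows from Jensen's inequality, and the case $q>2d$ from $|\hat T_\theta-T_\theta|\le2$.

**Lower bound.** For $q\le2d$, apply Theorem 4 with $\beta=0$. For $q>2d$, fix a unit vector $\theta_0$, take $D=\lceil3\log n\rceil$, and let
$$f(s):=\chi(s)\sum_{l\in\mathbb Z}\xi_l\,w(n\theta_0^\top s-2l),$$
where the $2\xi_l$ are independent draws from $\nu_i$. The summands have disjoint supports, so $|f|\le1/2$, and at most $n+1$ of them are nonzero. Each is supported in a set of probability at most $C/n$. Lemma 9 with $b=1/2$ therefore applies to each coefficient, and $\mathrm{TV}\le(n+1)e^{-D}\le1/n$ for large $n$.

Since $\int w=0$ and $R_{\theta_0}\chi$ is Lipschitz, each summand has integral $O(n^{-2})$. Thus $|\int f|\le C/n$. Also,
$$\mathbb E_i\int|R_{\theta_0}f|\,dt=\mathbb E_i|\xi_0|\int R_{\theta_0}\chi(t)\sum_l|w(nt-2l)|\,dt,$$
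and the last integral is at least $c$. By (A.4) and Lemma 8, $\mathbb E_1T_{\theta_0}-\mathbb E_0T_{\theta_0}\ge c/\log n$.

The function $f$ is $Cn$-Lipschitz. Rotating $\theta_0$ to $\theta$ therefore changes (A.4) by at most $Cn|\theta-\theta_0|$. So half of the gap persists on a cap of radius $c/(n\log n)$. Apply (A.5) and Jensen's inequality at each $\theta$ in this cap, and integrate. The risk is at least
$$
\frac c{\log n}\,(n\log n)^{-(d-1)/q}\ge\frac{c\,n^{-(d-1)/q}}{(\log n)^{3/2}}.\qquad∎
$$
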